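\documentclass[a4paper,reqno,10pt]{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\U}{\mathcal U}
\newcommand{\D}{\mathcal D}
\newcommand{\N}{\mathcal N}
\newcommand{\T}{\mathcal T}
\newcommand{\I}{\mathcal I}
\newcommand{\En}{\mathcal E}
\newcommand{\LL}{\mathbb L^2}
\newcommand{\Eo}{\mathbb E^{\mathcal F_0}}
\newcommand{\Et}{\mathbb E^{\mathcal F_t}}
\newcommand{\la}{\langle}
\newcommand{\ra}{\rangle}
\newcommand{\na}{\natural}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\im}{Im}

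\begin{document}
\title[Solvability of the stationary quadratic control problem]
{Solvability of the Stationary Quadratic Control Problem for an Affine Equation with Stochastic Coefficients}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We consider an affine equation with $k$ controls and with state and control dependent noise, whose coefficients are bounded stationary functionals of a $d$-dimensional Brownian motion. We ask when it has a square integrable stationary control--state pair for every square integrable stationary forcing term. This happens if and only if the inverse Riccati equation has a stabilizing solution, possibly singular, and if and only if a linear matrix inequality has a bounded stationary solution, of any sign. The property is equivalent to uniform stabilizability when $k<d$, and is strictly weaker in general. When it holds, the stabilizable states form a random subspace of deterministic codimension $m\le k/d$, and the stationary pair is unique exactly when $k=md$. Under this property, and for a uniformly positive state weight, we solve the stationary and the ergodic quadratic control problems.
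\end{abstract}
\maketitle

\section{Introduction}

This paper deals with the stationary control problem of Guatteri and Masiero \cite{GMstaz}. The state $X\in\R^n$ and the control $u\in\R^k$ are related by
\begin{equation}\label{stato}
dX_t=(A_tX_t+B_tu_t+f_t)\,dt+\sum_{i=1}^d(C^i_tX_t+D^i_tu_t)\,dW^i_t,
\end{equation}
where the coefficients are bounded, random and stationary. One minimizes
\begin{equation}\label{costo}
J^\na(u,X)=\E\int_0^1[\la S_tX_t,X_t\ra+|u_t|^2]\,dt,\qquad S\ge\beta I>0,
\end{equation}
over the stationary adapted pairs $(u,X)$ that satisfy \eqref{stato}. Our main result, Theorem \ref{teomain}, characterizes the coefficients for which this problem has a solution for every square integrable stationary $f$. We call such coefficients \emph{stationarily solvable}.

Quadratic problems with random coefficients are treated by means of the backward stochastic Riccati equation, introduced by Bismut \cite{Bi} and solved with control dependent noise by Tang \cite{Tang}. The infinite horizon theory is developed in \cite{GT,GM}. In \cite{GMstaz} the stationary problem is solved for bounded $f$ under a uniform stabilizability condition, and its value is identified with the ergodic one. Ergodic problems have since been studied for constant coefficients and indefinite weights \cite{MWY}, for random periodic coefficients \cite{WZ}, and for general random coefficients \cite{LT}. These works on ergodic control all assume stabilizability. That is natural when every initial state must have finite cost, and for constant coefficients it is then necessary, see \cite[Theorem 3.2]{SY}. For constant coefficients and $d=1$, Sun, Yuan and Zuo \cite{SYZ} describe the initial states from which a non stabilizable system can be stabilized.

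In the stationary problem, however, no initial state is prescribed, so one may ask whether stabilizability is needed at all. Consider the two equations
\[
dX_t=(X_t+f_t)\,dt,\qquad\qquad dX_t=(X_t+f_t)\,dt+u_t\,dW_t ,
\]
with $n=d=1$. Neither is stabilizable. The only stationary solution of the first is $-\int_t^\infty e^{t-s}f_s\,ds$, which is in general not adapted. The second can be read as a backward equation, and has an adapted stationary pair for every $f$. A general criterion must therefore allow some directions to be solved forward and others backward, with a splitting that is random and moves in time.

Let $P^T$ solve the Riccati equation with horizon $T$ and null final datum. The matrices $P^T$ may diverge, but $\Sigma=\lim_{T\to\infty}(P^T)^{-1}$ always exists. We prove that stationary solvability holds if and only if $\Sigma$ is a stabilizing solution of the inverse Riccati equation, in the sense of Definition \ref{defsol}. It is also equivalent to the inequality \eqref{LMI}. For constant coefficients and $d=1$ this asks for a symmetric matrix $Y$ such that
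\[
\begin{pmatrix}BB^*-AY-YA^*&BD^*-YC^*\\ DB^*-CY&Y+DD^*\end{pmatrix}>0 .
\]
With the additional constraint $Y>0$ this is a test for stabilizability, compare \cite{AZ}. So stationary solvability is obtained from stabilizability by dropping the sign constraint.

Several consequences follow. If $k<d$, or if one of the $D^i$ vanishes, then the uniform stabilizability assumed in \cite{GMstaz} is necessary for stationary solvability, see Theorem \ref{teostab}. Here it matters that all square integrable $f$ are allowed, see Remark \ref{remOU}. For any stationarily solvable system, $m=\dim\ker\Sigma$ is deterministic and $md\le k$, with equality if and only if the stationary pair is unique, see Theorem \ref{teoindice}. The optimal pair and the optimal cost are given in Theorem \ref{teosintesi}. Finally, the ergodic cost, conditioned on the past, equals the stationary one on a random affine subspace of initial states of codimension $m$, and is infinite elsewhere, see Theorem \ref{teoerg}.

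The main difficulty is to deduce almost sure bounds on $\Sigma$ from an assumption that concerns only stationary processes. This is done in Lemma \ref{lemmatransfer} and Proposition \ref{propRiccati}. We use several known ideas. Testing a linear equation with all forcing terms goes back to Perron \cite{Pe}, see \cite{St} for uncontrolled It\^o equations. For ordinary differential equations the link with indefinite quadratic Lyapunov functions is classical \cite{MSK}. Lemma \ref{lemmatransfer} plays the role of Mather's localization for cocycles over aperiodic flows, see \cite{CL}. Inverse Riccati equations occur, on a finite horizon, in the control of backward equations \cite{LZ,SW}, and we follow \cite{Tang} in recovering a Riccati solution by inverting a component of the Hamiltonian flow. The condition $k=md$ is an analogue, for random coefficients and multiplicative noise, of the counting rule for linear rational expectations models \cite{BK,Si}.

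\section{Solvability in the stationary case}

Let $(\Omega,\F,\mathbb P)$ be the completed canonical space of a two-sided $d$-dimensional Brownian motion $W$, with $W_0=0$. Let $\F_t$ be generated by the null sets and by the increments of $W$ before time $t$. The shifts $\theta_s$, defined by $W_t\circ\theta_s=W_{t+s}-W_s$, preserve $\mathbb P$ and are mixing.

A process is \emph{stationary} if it has the form $\xi_t=\xi\circ\theta_t$ with $\xi$ measurable with respect to $\F_0$. We take predictable versions, continuous when possible, and we identify the process with $\xi$. We write $\|\cdot\|$ for the norm of $L^2(\Omega)$, and $\LL$ for the square integrable $\F_0$-measurable variables with values in any Euclidean space. Matrices carry the Frobenius norm. The letters $K$ and $c$ denote positive deterministic constants that may change from line to line.

The following assumptions are in force throughout the paper.

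\begin{hypothesis}\label{ip}\
\begin{enumerate}
\item[A1)] The processes $A,C^i$, with values in $\R^{n\times n}$, and $B,D^i$, with values in $\R^{n\times k}$, are bounded and stationary.
\item[A2)] The process $S$ is bounded, stationary and symmetric, and $S\ge\beta I$ for a constant $\beta>0$.
\end{enumerate}
\end{hypothesis}

Families indexed by $i=1,\dots,d$ are stacked in a column. Thus $C\in\R^{nd\times n}$, $D\in\R^{nd\times k}$, and $q\cdot dW=\sum_iq^i\,dW^i$. For an $n\times n$ matrix $Y$ we set $\widehat Y=\operatorname{diag}(Y,\dots,Y)\in\R^{nd\times nd}$. The coefficients of an It\^o process $\xi$ are denoted by
\[
d\xi=L\xi\,dt+\nabla\xi\cdot dW .
\]
If $\xi$ is stationary, then $L\xi$ and $\nabla\xi$ have stationary versions, by uniqueness of this decomposition and Fubini's theorem. Expectations in It\^o's formula are always taken after localization. The localization is removed by dominated convergence, or by monotone convergence and Fatou's lemma for nonnegative terms.

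Let $\D$ be the space of stationary $\R^n$-valued It\^o processes $p$ with $p,Lp,\nabla p\in\LL$. It is complete for the norm $\|p\|+\|Lp\|+\|\nabla p\|$. Its elements satisfy $\E\sup_{[0,1]}|p|^2<\infty$, and
\begin{equation}\label{ibp}
\E[\la Lp,p'\ra+\la p,Lp'\ra+\la\nabla p,\nabla p'\ra]=0,\qquad p,p'\in\D .
\end{equation}
For $f\in\LL$ the set of admissible pairs is
\[
\U^\na(f)=\{(u,X)\in\LL\times\D:\ LX=AX+Bu+f,\ \ \nabla X=CX+Du\},
\]
and $\overline J^\na$ denotes the infimum of \eqref{costo} over this set.

\begin{definition}
We call $(A,B,C,D)$ \emph{stationarily solvable} if $\U^\na(f)\neq\emptyset$ for every $f\in\LL$. We call it \emph{uniformly stabilizable} if there is $K$ such that for each $x\in\R^n$ some predictable $u$ satisfies
\[
\Eo\int_0^\infty(|X_t|^2+|u_t|^2)\,dt\le K|x|^2\quad\text{a.s.},
\]
where $X$ solves \eqref{stato} with $f=0$ and $X_0=x$.
\end{definition}

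Since $S\ge\beta I$, uniform stabilizability is a restatement of \cite[Hypothesis 2.7]{GMstaz}, see \cite[Section 2.3]{LT}.

We begin with a dual formulation. To any $\R^n$-valued It\^o process $p$ we associate
\begin{equation}\label{duale}
q=\nabla p,\quad h=-Lp-A^*p-C^*q,\quad w=B^*p+D^*q,\quad e(p)=\la S^{-1}h,h\ra+|w|^2 .
\end{equation}
A superscript on $p$ is inherited by $q,h,w$. For $p\in\D$ we set $\En(p)=\E\,e(p)$. The corresponding bilinear forms are $e(p,p')$ and $\En(p,p')$. If $X$ solves \eqref{stato}, then
\begin{equation}\label{dualita}
L\la p,X\ra=\la p,f\ra-\la h,X\ra+\la w,u\ra .
\end{equation}

\begin{proposition}\label{propduale}
$(A,B,C,D)$ is stationarily solvable if and only if there is $K$ such that
\begin{equation}\label{oss}
\|p\|^2\le K\,\En(p),\qquad p\in\D .
\end{equation}
In this case, for every $f\in\LL$ there is a unique optimal pair. It has the form $(u^\na,X^\na)=(-w^\na,S^{-1}h^\na)$ for some $p^\na\in\D$, and $\overline J^\na=\En(p^\na)$.
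\end{proposition}

\begin{proof}
For $(u,X)\in\U^\na(f)$ and $p\in\D$, formula \eqref{dualita} gives
\begin{equation}\label{dualstaz}
\E\la p,f\ra=\E[\la h,X\ra-\la w,u\ra].
\end{equation}
Hence $|\E\la p,f\ra|^2\le J^\na(u,X)\En(p)$. Under stationary solvability the set $\{p\in\D:\En(p)\le1\}$ is therefore weakly bounded in $\LL$. It is then bounded, which is \eqref{oss}.

Conversely, assume \eqref{oss}. By \eqref{ibp} we have $\|q\|^2=2\E\la p,A^*p+C^*q+h\ra$, so that
\begin{equation}\label{oss2}
\|p\|^2+\|q\|^2\le K\,\En(p),\qquad p\in\D .
\end{equation}
Thus $(\D,\En)$ is a Hilbert space. Given $f$, there is $p^\na\in\D$ with $\En(p^\na,p)=\E\la f,p\ra$ for all $p\in\D$. Define $(u^\na,X^\na)$ as in the statement, and let $a=AX^\na+Bu^\na+f$ and $b=CX^\na+Du^\na$. The equation for $p^\na$ becomes
\[
\E[\la X^\na,Lp\ra+\la a,p\ra+\la b,\nabla p\ra]=0,\qquad p\in\D .
\]
The process $X'_t=\int_{-\infty}^te^{s-t}[(X^\na_s+a_s)\,ds+b_s\cdot dW_s]$ belongs to $\D$, with $LX'=a+X^\na-X'$ and $\nabla X'=b$. Subtracting \eqref{ibp}, written for $X'$ and $p$, we find $\E\la X^\na-X',p-Lp\ra=0$ for all $p\in\D$. The map $p\mapsto p-Lp$ is onto $\LL$: by martingale representation, $p_t=\Et\int_t^\infty e^{t-s}g_s\,ds$ is a preimage of $g$. So $X^\na=X'$ and $(u^\na,X^\na)\in\U^\na(f)$.

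Finally, \eqref{dualstaz} with $p=p^\na$ shows that $\E[\la SX^\na,X\ra+\la u^\na,u\ra]$ is constant on $\U^\na(f)$. Hence $J^\na(u,X)=J^\na(u^\na,X^\na)+J^\na(u-u^\na,X-X^\na)$ on this set, and $J^\na(u^\na,X^\na)=\En(p^\na)$.
\end{proof}

We want to use \eqref{oss2} on processes that are not stationary. To this end we superpose their translates. For an adapted process $g$ on $[0,\infty)$ let
\[
\I g=\int_0^\infty g_s\circ\theta_{-s}\,ds .
\]
When it converges, this integral is $\F_0$-measurable, and $\I(Mg)=M\,\I g$ for every stationary matrix $M$.

\begin{lemma}\label{lemmasup}
Let $p$ be an It\^o process with $p_0=0$ and $\E\int_0^\infty e^{\gamma t}(|p|^2+|Lp|^2+|\nabla p|^2)\,dt<\infty$ for some $\gamma>0$. Then $\I p\in\D$, $L\I p=\I Lp$ and $\nabla\I p=\I\nabla p$.
\end{lemma}

\begin{proof}
Extend $p$ by zero to negative times. Then $(\I p)\circ\theta_t=\int_\R p_{t+r}\circ\theta_{-r}\,dr$, and for every $r\in\R$
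\[
(p_{t+r}-p_r)\circ\theta_{-r}=\int_0^t(Lp)_{s+r}\circ\theta_{-r}\,ds+\int_0^t\big((\nabla p)_{s+r}\circ\theta_{-r}\big)\cdot dW_s .
\]
The norms of the two integrands in $L^2(\Omega\times[0,t])$ are integrable in $r$. We can therefore integrate in $r$ by the stochastic Fubini theorem.
\end{proof}

Let $\T$ be the space of It\^o processes $p$ on $[0,\infty)$ that vanish after a deterministic time and satisfy $p_0\in\LL$ and $p,q,h\in L^2(\Omega\times[0,\infty))$.

\begin{lemma}\label{lemmatransfer}
If \eqref{oss} holds, then there is $K$ such that
\begin{equation}\label{semiretta}
\E\int_0^\infty(|p|^2+|q|^2)\,dt\le K\Big(\|p_0\|^2+\E\int_0^\infty e(p)\,dt\Big),\qquad p\in\T .
\end{equation}
\end{lemma}

\begin{proof}
Subtracting $(1-t)^+p_0$, we may assume $p_0=0$. We make the translates of $p$ almost orthogonal by means of random signs read in the remote past. Let $\xi^\eps=\operatorname{sign}(W^1_0-W^1_{-\eps})$. Its correlation function
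\[
\rho_\eps(s)=\E[\xi^\eps_0\xi^\eps_s]=\tfrac2\pi\arcsin\big((1-|s|/\eps)^+\big)
\]
is nonnegative and supported in $[-\eps,\eps]$. For $j\in\mathbb N$ put $\xi=\xi^\eps\circ\theta_{-j}$. By Lemma \ref{lemmasup} we have $\I(\xi p)\in\D$, and \eqref{oss2} reads
\begin{equation}\label{segni}
\|\I(\xi p)\|^2+\|\I(\xi q)\|^2\le K\big(\|\I(\xi S^{-1/2}h)\|^2+\|\I(\xi w)\|^2\big).
\end{equation}
Let $g$ be one of $p$, $q$, $S^{-1/2}h$, $w$, and let $\check g_s=g_s\circ\theta_{-s}$. By mixing and dominated convergence, as $j\to\infty$,
\[
\|\I(\xi g)\|^2=\iint\E\big[\big((\xi^\eps_{-s}\xi^\eps_{-r})\circ\theta_{-j}\big)\la\check g_s,\check g_r\ra\big]\,ds\,dr
\longrightarrow\iint\rho_\eps(s-r)\,\E\la\check g_s,\check g_r\ra\,ds\,dr .
\]
Translations are continuous in $L^2(\R;\LL)$. So the limit, divided by $\int\rho_\eps$, tends to $\int_0^\infty\|g_s\|^2ds$ as $\eps\to0$. Taking these two limits in \eqref{segni} proves the lemma.
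\end{proof}

We now introduce the inverse Riccati equation
\begin{equation}\label{Riccati}
d\Sigma=-F\,dt+\Lambda\cdot dW,\qquad F=BB^*-A\Sigma-\Sigma A^*-\Sigma S\Sigma-G^*RG .
\end{equation}
Here $\Sigma$ and the $\Lambda^i$ are symmetric, and
\begin{equation}\label{notazioni}
\begin{aligned}
R&=\widehat\Sigma+DD^*,&\qquad G&=-R^{-1}(\Lambda+DB^*-C\Sigma),\\
H&=-(A^*+C^*G+S\Sigma),&\Theta&=B^*+D^*G .
\end{aligned}
\end{equation}
The equation requires $R$ to be invertible, but not $\Sigma$. For an It\^o process $p$ we set
\[
\tilde h=h-S\Sigma p,\qquad\tilde q=q-Gp ,
\]
so that \eqref{duale} takes the closed loop form
\begin{equation}\label{loop}
dp=(Hp-\tilde h-C^*\tilde q)\,dt+(Gp+\tilde q)\cdot dW,\qquad w=\Theta p+D^*\tilde q .
\end{equation}
We denote by $\Phi$ the solution of $d\Phi=H\Phi\,dt+G\Phi\cdot dW$, $\Phi_0=I$. Linear equations whose coefficients have locally square integrable paths are uniquely solvable, and their fundamental matrices are invertible \cite[Chapter V]{Pr}. Note that $\tilde h=\tilde q=0$ if and only if $p=\Phi p_0$.

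For every symmetric It\^o process $Y$,
\begin{equation}\label{itoY}
L\la Yp,p\ra=\la(LY)p,p\ra-2\la Yp,A^*p+C^*q+h\ra+2\la(\nabla Y)p,q\ra+\la\widehat Yq,q\ra .
\end{equation}
If $\Sigma$ solves \eqref{Riccati}, completing the squares gives the fundamental relation
\begin{equation}\label{fond}
L\la\Sigma p,p\ra+e(p)=\la S^{-1}\tilde h,\tilde h\ra+\la R\tilde q,\tilde q\ra .
\end{equation}
Moreover $L(\Sigma p)=-Fp+\Sigma Lp+\Lambda^*q$ and $\nabla(\Sigma p)=\Lambda p+\widehat\Sigma q$. Substituting $\Lambda=C\Sigma-DB^*-RG$ we obtain
\begin{equation}\label{prodotto}
d(\Sigma p)=(A\Sigma p-Bw-\Sigma\tilde h-G^*R\tilde q)\,dt+(C\Sigma p-Dw+R\tilde q)\cdot dW .
\end{equation}
In particular, for every $\F_0$-measurable $\eta$,
\begin{equation}\label{omogenea}
(u,X)=(-\Theta\Phi\eta,\ \Sigma\Phi\eta)\quad\text{solves \eqref{stato} with } f=0 .
\end{equation}

\begin{definition}\label{defsol}
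A stationary solution $(\Sigma,\Lambda)$ of \eqref{Riccati} is \emph{stabilizing} if $\Sigma$ is bounded and nonnegative, $\Lambda\in\LL$, and there are $c,K>0$ such that, almost surely,
\begin{equation}\label{stabilizzante}
\widehat\Sigma+DD^*\ge cI,\qquad\Eo\int_0^\infty(|\Phi_t|^2+|G_t\Phi_t|^2)\,dt\le K .
\end{equation}
\end{definition}

We recall the finite horizon theory, see \cite{Tang} and also \cite[Theorem 2.3 and Lemma 2.7]{GM}. Let $f=0$ and $T>0$. There is a bounded, symmetric, nonnegative It\^o process $P^T$ on $[0,T]$, with $P^T_T=0$ and $\E\int_0^T|\nabla P^T|^2dt<\infty$, such that for $x\in L^2(\Omega,\F_t)$
\[
\la P^T_tx,x\ra=\min_u\ \Et\int_t^T[\la SX,X\ra+|u|^2]\,ds,\qquad X_t=x .
\]
If $(u,X)$ is the optimal pair, the costate $p=P^TX$ has square integrable $q$ and satisfies
\begin{equation}\label{hamilton}
h=SX,\qquad w=-u .
\end{equation}
These results are stated for a Brownian filtration starting at a finite time. They apply here because $\F_0$ is generated by the Brownian motion $s\mapsto\int_{-\infty}^{\log s}e^{r/2}dW_r$, $s\in[0,1]$, which can be placed before $(W_t)_{t\ge0}$.

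The value formula shows that $P^T_t$ is nondecreasing in $T$ and that $P^{T+s}_{t+s}=P^T_t\circ\theta_s$. Averaging the identity $x=\Et[X_s-\int_t^s(AX+Bu)\,dr]$ over $s\in[t,t+1]$ shows that $P^T_t\ge cI$ for $t\le T-1$, with $c$ independent of $T$. Hence
\begin{equation}\label{limite}
\Sigma^T_t=(P^T_t)^{-1}\ \text{ decreases, as $T\to\infty$, to a bounded stationary process }\Sigma_t\ge0 .
\end{equation}

\begin{proposition}\label{propRiccati}
If \eqref{oss} holds, then the limit in \eqref{limite} is the first component of a stabilizing solution of \eqref{Riccati}.
\end{proposition}

\begin{proof}
\emph{Step 1: the finite horizon equation.} Let $T\ge2$. On $[0,T-1]$ define $\Lambda^T=\nabla\Sigma^T$, which is square integrable, and define $R^T,G^T,H^T,F^T$ by \eqref{Riccati} and \eqref{notazioni}. For $\eta\in\LL$ let $X^T$ be the optimal state starting from $\Sigma^T_0\eta$, and let $p^T$ be its costate, extended by zero after $T$. Then $p^T\in\T$ and $p^T_0=\eta$.

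On $[0,T-1]$ we have $X^T=\Sigma^Tp^T$, so $\tilde h^T=0$ by \eqref{hamilton}. Formula \eqref{prodotto} holds for $\Sigma^T$ with the additional drift $(L\Sigma^T+F^T)p^T$. Comparing it with the state equation we get first $\tilde q^T=0$ and then $(L\Sigma^T+F^T)p^T=0$. Thus $p^T=\Phi^T\eta$, where $\Phi^T$ is the fundamental matrix of $(H^T,G^T)$. Since $\Phi^T$ is invertible, $\Sigma^T$ solves \eqref{Riccati} on $[0,T-1]$.

\emph{Step 2: convergence of the costates.} If $p'\in\T$ vanishes after $T$, then \eqref{dualita} and \eqref{hamilton} give $\E\int_0^\infty e(p^T,p')\,dt=\E\la\Sigma^T_0\eta,p'_0\ra$. Consequently, for $T<T'$,
\begin{equation}\label{cauchy}
\E\int_0^\infty e(p^T)\,dt=\E\la\Sigma^T_0\eta,\eta\ra,\qquad
\E\int_0^\infty e(p^T-p^{T'})\,dt=\E\la(\Sigma^T_0-\Sigma^{T'}_0)\eta,\eta\ra .
\end{equation}
By \eqref{semiretta} and \eqref{limite}, the triple $(p^T,q^T,h^T)$ converges in $L^2(\Omega\times[0,\infty))$, and
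\begin{equation}\label{stimaT}
\E\int_0^\infty(|p^T|^2+|q^T|^2)\,dt\le K\|\eta\|^2
\end{equation}
uniformly in $T$. It follows that $p^T$ converges in $L^2(\Omega;C[0,\tau])$ for every $\tau$. So does $X^T$, because its initial value $\Sigma^T_0\eta$ and its control $-w^T$ converge.

\emph{Step 3: the lower bound on $R$.} Let $\zeta$ be bounded and $\F_0$-measurable, with values in $\R^{nd}$. For $t\le\eps$ set
\[
p_t=\sum_i\zeta^iW^i_t-\int_0^tC_s^*\zeta\,ds ,
\]
so that $q=\zeta$ and $h=-A^*p$. Continue by $p_{\eps+t}=p^T_t\circ\theta_\eps$, where $p^T$ corresponds to $\eta=p_\eps\circ\theta_{-\eps}$. We apply \eqref{semiretta} and \eqref{cauchy} and let $T\to\infty$. This gives
\[
\eps\|\zeta\|^2\le K\Big(\E\int_0^\eps e(p)\,dt+\E\la\Sigma_\eps p_\eps,p_\eps\ra\Big),
\]
with $K$ independent of $\zeta$ and $\eps$. As $t\to0$ we have $\E|p_t|^4=O(t^2)$. Moreover $D_t\to D_0$ and $\Sigma_t\to\Sigma_0$ in $L^2(\Omega)$, because the shift is strongly continuous. Dividing by $\eps$ and letting $\eps\to0$, we get
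\[
\|\zeta\|^2\le K\,\E[|D_0^*\zeta|^2+\la\widehat\Sigma_0\zeta,\zeta\ra].
\]
Since $\zeta$ is arbitrary, $R^T\ge R\ge cI$.

\emph{Step 4: passage to the limit.} Fix $\tau$ and let $T\ge\tau+1$. By Step 3, $\tr F^T\le K-c|G^T|^2$. Taking trace and expectation in \eqref{Riccati}, we see that $\E\int_0^\tau|G^T|^2dt$ is bounded uniformly in $T$. Now
\[
\log\det\Phi^T_t=\int_0^t\Big(\tr H^T-\frac12\sum_i\tr\big((G^{T,i})^2\big)\Big)ds+\sum_i\int_0^t\tr G^{T,i}\,dW^i ,
\]
so $\E\sup_{t\le\tau}|\log\det\Phi^T_t|$ is also bounded uniformly in $T$.

Apply Step 2 to a basis of $\R^n$. Along a subsequence, almost surely and for every $\tau$, the matrices $\Phi^T$ and $\Sigma^T\Phi^T$ converge uniformly on $[0,\tau]$, and $G^T\Phi^T$ converges in $L^2(0,\tau)$. By Fatou's lemma and the bound on the determinant, the limit $\Phi$ of $\Phi^T$ is invertible at all times. Therefore $(\Phi^T)^{-1}$ and $\Sigma^T$ converge uniformly on $[0,\tau]$, and $G^T$ converges in $L^2(0,\tau)$ to a process $G$ with $\E\int_0^\tau|G|^2dt<\infty$.

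It follows that, almost surely, $\Lambda^T\to\Lambda:=C\Sigma-DB^*-RG$ in $L^2(0,\tau)$ and $F^T\to F$ in $L^1(0,\tau)$. Hence $(\Sigma,\Lambda)$ solves \eqref{Riccati}, and $\Phi$ is the associated fundamental matrix. The process $\Lambda=\nabla\Sigma$ is stationary and belongs to $\LL$. Finally \eqref{stimaT} yields $\E\int_0^\infty(|\Phi\eta|^2+|G\Phi\eta|^2)\,dt\le K\|\eta\|^2$ for all $\eta\in\LL$, which gives the second bound in \eqref{stabilizzante}.
\end{proof}

Next we derive some estimates for an arbitrary stabilizing solution. Since $|H\Phi|\le K(|\Phi|+|G\Phi|)$, Doob's inequality bounds $\Eo\sup_{[j,j+1]}|\Phi|^2$ by $K\Eo\int_j^{j+1}(|\Phi|^2+|G\Phi|^2)\,dt$. Therefore
\begin{equation}\label{somma}
\sum_{j\ge0}\Eo\sup_{[j,j+1]}|\Phi|^2\le K .
\end{equation}
For a stationary process $M$ let $[M]=\|\Eo\int_0^1|M_t|\,dt\|_{L^\infty}$. The trace of \eqref{Riccati} shows that $[\,|G|^2]<\infty$. We do not know that $G$ is bounded, so the Lyapunov function in the next lemma is obtained from a quadratic equation. We solve it by a small data contraction, in the spirit of \cite{Te}.

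\begin{lemma}\label{lemmaLyap}
Let $(\Sigma,\Lambda)$ be a stabilizing solution. There is a bounded, stationary, symmetric It\^o process $\Pi\ge0$ such that
\begin{equation}\label{Lyap}
L\la\Pi p,p\ra\le-(|p|^2+|q|^2)+K(|\tilde h|^2+|\tilde q|^2),
\end{equation}
as an inequality between quadratic forms in $(p,q,h)$, the left side being given by \eqref{itoY}. Moreover there is $\gamma>0$ such that every It\^o process $p$ satisfies
\begin{equation}\label{ISS}
\Eo\int_0^\infty e^{2\gamma t}(|p|^2+|q|^2)\,dt\le K\Big(|p_0|^2+\Eo\int_0^\infty e^{2\gamma t}(|\tilde h|^2+|\tilde q|^2)\,dt\Big).
\end{equation}
\end{lemma}

\begin{proof}
Let $\mathcal B$ be the Banach space of stationary symmetric matrices $M$ with $[M]<\infty$. For $M\in\mathcal B$ set $\Pi^M=\Eo\int_0^\infty\Phi_t^*M_t\Phi_t\,dt$. If $\sigma_t=\sup_{[j,t]}|\Phi|^2$, then
\[
\int_j^{j+1}|\Phi_t|^2|M_t|\,dt\le\sigma_j\int_j^{j+1}|M_t|\,dt+\int_j^{j+1}\Big(\int_s^{j+1}|M_t|\,dt\Big)d\sigma_s .
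\]
Taking optional projections, the conditional expectation of the right side is at most $[M]\,\Eo\sigma_{j+1}$. By \eqref{somma}, $\Pi^M$ is well defined and $|\Pi^M|\le K[M]$.

Since $\Phi_{t+s}=(\Phi_s\circ\theta_t)\Phi_t$, the process $\Phi_t^*\Pi^M_t\Phi_t+\int_0^t\Phi^*M\Phi\,ds$ is a martingale. By martingale representation and invertibility of $\Phi$, the process $\Pi^M$ is an It\^o process. With $Z^M=\nabla\Pi^M$, its drift is given by
\[
-L\Pi^M=M+H^*\Pi^M+\Pi^MH+G^*\widehat{\Pi^M}G+G^*Z^M+(Z^M)^*G .
\]
We apply It\^o's formula to $|\Pi^M|^2$ up to a localizing time $\tau\le1$ and find
\[
\Eo\int_0^\tau|Z^M|^2dt\le K[M]^2+K[M]\,\Eo\int_0^\tau\big(|M|+[M](1+|G|^2)+|G||Z^M|\big)dt .
\]
By Young's inequality and $[\,|G|^2]<\infty$ we get $[\,|Z^M|^2]\le K[M]^2$. So $V^M=\widehat{\Pi^M}G+Z^M$ is linear in $M$ and satisfies $[\,|V^M|^2]\le K[M]^2$. By the Cauchy--Schwarz inequality, for small $\nu>0$ the map
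\[
M\mapsto I+G^*G+\nu\,(V^M)^*V^M
\]
is a contraction of the closed ball of radius $2[I+G^*G]$ in $\mathcal B$. Let $M$ be its fixed point. Then $M\ge0$, and so $\Pi^M\ge0$. By \eqref{loop},
\begin{align*}
L\la\Pi^Mp,p\ra={}&-|p|^2-|Gp|^2-\nu|V^Mp|^2\\
&-2\la\Pi^Mp,\tilde h+C^*\tilde q\ra+2\la V^Mp,\tilde q\ra+\la\widehat{\Pi^M}\tilde q,\tilde q\ra .
\end{align*}
Since $q=Gp+\tilde q$, Young's inequality gives \eqref{Lyap} for $\Pi=4\Pi^M$. To obtain \eqref{ISS}, choose $\gamma$ with $4\gamma\Pi\le I$, apply It\^o's formula to $e^{2\gamma t}\la\Pi p,p\ra$, and drop the nonnegative final term.
\end{proof}

We are ready for the main result.

\begin{theorem}\label{teomain}
Under Hypothesis \ref{ip} the following are equivalent.
\begin{enumerate}
\item[(i)] $(A,B,C,D)$ is stationarily solvable.
\item[(ii)] Inequality \eqref{oss} holds.
\item[(iii)] Equation \eqref{Riccati} has a stabilizing solution.
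\item[(iv)] There are $\delta>0$ and a bounded, stationary, symmetric It\^o process $Y$ such that, almost surely,
\begin{equation}\label{LMI}
\begin{pmatrix}LY-AY-YA^*+BB^*&(\nabla Y-CY+DB^*)^*\\ \nabla Y-CY+DB^*&\widehat Y+DD^*\end{pmatrix}\ge\delta I .
\end{equation}
\end{enumerate}
In this case the stabilizing solution is unique, and $\Sigma=\lim_{T\to\infty}(P^T)^{-1}$. If $A,B,C,D$ are constant matrices, then $Y$ can be taken constant.
\end{theorem}

\begin{proof}
Proposition \ref{propduale} gives (i)$\Leftrightarrow$(ii), and Proposition \ref{propRiccati} gives (ii)$\Rightarrow$(iii). By \eqref{itoY}, the quadratic form of the matrix in \eqref{LMI} at $(p,q)$ equals
\[
L\la Yp,p\ra+|w|^2+2\la Yp,h\ra ,
\]
whatever the value of $h$.

Assume (iii) and let $Y=\Sigma-\delta\Pi$. By \eqref{fond}, \eqref{Lyap} and $R\ge cI$, for all small $\delta>0$ we have $L\la Yp,p\ra+e(p)\ge\delta(|p|^2+|q|^2)$ as quadratic forms in $(p,q,h)$. The choice $h=0$ gives (iv).

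Assume (iv). Then every It\^o process $p$ satisfies
\begin{equation}\label{dissip}
L\la Yp,p\ra\ge\delta|p|^2-|w|^2-2\la Yp,h\ra\ge\tfrac\delta2|p|^2-Ke(p).
\end{equation}
For $p\in\D$ the process $\la Yp,p\ra$ is stationary and has an integrable supremum on $[0,1]$. Integrating \eqref{dissip} and taking expectations gives (ii).

Let $\Sigma$ and $\Sigma'$ be two stabilizing solutions. Take $p=\Phi x$, where $x\in\R^n$ and $\Phi$ corresponds to $\Sigma$. We integrate \eqref{fond} on $[0,j]$, once for $\Sigma$ and once for $\Sigma'$, and let $j\to\infty$ using \eqref{somma}. The result is
\begin{equation}\label{valore}
\la\Sigma_0x,x\ra=\Eo\int_0^\infty e(\Phi x)\,dt\ge\la\Sigma'_0x,x\ra .
\end{equation}
By symmetry $\Sigma=\Sigma'$, and Proposition \ref{propRiccati} identifies this process with the limit \eqref{limite}.

Finally let $A,B,C,D$ be constant. Conditions (i) and (iv) do not involve $S$, so we may take $S=I$. Then $P^T$ is deterministic, the matrices $\Sigma,G,H$ are constant, and $\Phi$ is independent of $\F_0$. The contraction in Lemma \ref{lemmaLyap} preserves constant matrices. Hence $\Pi$ and $Y$ are constant.
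\end{proof}

We can now compare stationary solvability with the assumption of \cite{GMstaz}. The relevant condition is:
\begin{equation}\label{dip}
\text{a.s., for every $\eta\in\R^n$, the vectors $(D^1)^*\eta,\dots,(D^d)^*\eta$ are linearly dependent.}
\end{equation}
It says that the control can never prescribe the whole martingale part of a component $\la X,\eta\ra$. It holds if $k<d$, and also if one of the $D^i$ vanishes.

\begin{theorem}\label{teostab}\
\begin{enumerate}
\item[(a)] The following are equivalent: $(A,B,C,D)$ is uniformly stabilizable; it is stationarily solvable and $\Sigma\ge cI$ for some $c>0$; condition {\rm(iv)} holds with $Y\ge cI$ for some $c>0$.
\item[(b)] Under \eqref{dip}, stationary solvability is equivalent to uniform stabilizability.
\item[(c)] If $D$ is constant and \eqref{dip} fails, there is a constant $A$ such that $(A,0,0,D)$ is stationarily solvable and is not uniformly stabilizable.
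\end{enumerate}
\end{theorem}

\begin{proof}
(a) Assume uniform stabilizability and let $p\in\D$. By linearity there is a solution of \eqref{stato} with $f=0$, $X_0=p_0$ and $\E\int_0^\infty(|X|^2+|u|^2)\,dt\le K_0\|p\|^2$, where $K_0$ does not depend on $p$. Choose $t\le4K_0$ with $\|X_t\|\le\|p\|/2$. By \eqref{dualita},
\[
\|p\|^2=\E\la p_t,X_t\ra+\E\int_0^t[\la h,X\ra-\la w,u\ra]\,ds\le\tfrac12\|p\|^2+K\En(p)^{1/2}\|p\| .
\]
So \eqref{oss} holds. Moreover $P^T_0\le KI$ for all $T$, hence $\Sigma\ge cI$. Conversely, if the stabilizing solution satisfies $\Sigma\ge cI$, then \eqref{omogenea} with $\eta=\Sigma_0^{-1}x$ and \eqref{stabilizzante} give uniform stabilizability.

If $\Sigma\ge cI$, then $Y=\Sigma-\delta\Pi$ is uniformly positive for small $\delta$. In the other direction, integrate \eqref{dissip} on $[0,\infty)$ with $p=\Phi x$. By \eqref{somma} and \eqref{valore}, every $Y$ as in (iv) satisfies $Y\le K\Sigma$ for some $K$.

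(b) Assume stationary solvability and fix $\omega$ outside a null set. Given $\eta$, choose a unit vector $\lambda\in\R^d$ with $\sum_i\lambda_i(D^i)^*\eta=0$. For $q=(\lambda_1\eta,\dots,\lambda_d\eta)$ we have $\la\Sigma\eta,\eta\ra=\la Rq,q\ra\ge c|\eta|^2$. Both implications now follow from (a).

(c) Let $\eta$ be a unit vector for which the $(D^i)^*\eta$ are independent, and let $Y_0=I-\eta\eta^*$. Then $\widehat{Y_0}+DD^*>0$. For small $\eps>0$, inequality \eqref{LMI} holds with $A=2\eta\eta^*-I$ and $Y=Y_0-\eps\eta\eta^*$. On the other hand, when $f=0$, every square integrable control gives $\E\la X_t,\eta\ra=e^t\la x,\eta\ra$.
\end{proof}

\begin{remark}
Consider $dX=(aX+bu+f)\,dt+u\,dW$ with $n=k=d=1$ and constant $a,b$. The matrix in \eqref{LMI} has lower right entry $1+Y$ and determinant $Y(b^2-2a-2aY)$. So the equation is uniformly stabilizable if and only if $2a<b^2$, and it is stationarily solvable if and only if $2a\ne b^2$.
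\end{remark}

\begin{remark}\label{remOU}
Part (b) would be false if solvability were required only for bounded $f$. Let $O$ be a stationary Ornstein--Uhlenbeck process driven by $W^1$, and let $a=1_{\{|O|\le1\}}$. Take $n=1$, $A=-a$ and $B=C=D=0$. The Feynman--Kac formula and the Gaussian Poincar\'e inequality give $\E\exp(-2\int_0^ta_s\,ds)\le e^{-ct}$. Hence $X_t=\int_{-\infty}^t\exp(-\int_s^ta_r\,dr)f_s\,ds$ belongs to $\D$ for every bounded stationary $f$. However, the solution with $f=0$ stays constant until $O$ enters $[-1,1]$, and the conditional mean of this entrance time is unbounded.
\end{remark}

\section{Optimal control and uniqueness in the stationary case}

In the rest of the paper we add the following assumption to Hypothesis \ref{ip}.

\begin{hypothesis}\label{ip2}
$(A,B,C,D)$ is stationarily solvable.
\end{hypothesis}

We denote by $(\Sigma,\Lambda)$ the stabilizing solution and by $\Sigma^+$ the pseudoinverse of $\Sigma$. Since $\Sigma$ may be singular, we close the loop on the costate instead of the state. The next statement takes the place of \cite[Proposition 2.10]{GMstaz}.

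\begin{proposition}\label{proploop}
Assume Hypothesis \ref{ip2}. For all $\tilde h,\tilde q\in\LL$, equation \eqref{loop} has a unique solution $p\in\D$.
\end{proposition}

\begin{proof}
Let $p'$ solve \eqref{loop} with $p'_0=0$ and with data $\tilde h1_{[0,1]}$ and $\tilde q1_{[0,1]}$. By \eqref{ISS} and the identity $h'=S\Sigma p'+\tilde h1_{[0,1]}$, Lemma \ref{lemmasup} applies to $p'$. Since $\I(\tilde h1_{[0,1]})=\tilde h$ and $\I(\tilde q1_{[0,1]})=\tilde q$, the process $\I p'$ is a solution. The difference of two solutions is stationary and, by \eqref{ISS}, square integrable on $\Omega\times[0,\infty)$. It therefore vanishes.
\end{proof}

\begin{theorem}\label{teosintesi}
Assume Hypothesis \ref{ip2} and let $f\in\LL$. Then
\begin{equation}\label{phi}
\varphi=-\Eo\int_0^\infty\Phi_t^*f_t\,dt
\end{equation}
defines a stationary It\^o process. Both $\varphi$ and $\psi=\nabla\varphi$ belong to $\LL$, and
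\begin{equation}\label{bsde}
d\varphi=(f-H^*\varphi-G^*\psi)\,dt+\psi\cdot dW .
\end{equation}
Let $p^\na\in\D$ solve \eqref{loop} with $\tilde h=S\varphi$ and $\tilde q=R^{-1}(C\varphi-\psi)$. The unique optimal pair is
\[
X^\na=\Sigma p^\na+\varphi,\qquad u^\na=-\Theta p^\na-D^*R^{-1}(C\varphi-\psi),
\]
and the optimal cost is
\begin{equation}\label{costoottimo}
\overline J^\na=\E\big[\la S\varphi,\varphi\ra+\la R^{-1}(C\varphi-\psi),C\varphi-\psi\ra\big].
\end{equation}
\end{theorem}

\begin{proof}
We start from $p^\na$ and $(u^\na,X^\na)$ given by Proposition \ref{propduale}, and define $\varphi=X^\na-\Sigma p^\na$. Let $\tilde h,\tilde q$ be associated with $p^\na$. Since $h^\na=SX^\na$, we have $\tilde h=S\varphi$. Subtracting \eqref{prodotto} from the state equation gives
\[
d\varphi=(A\varphi+f+\Sigma S\varphi+G^*R\tilde q)\,dt+(C\varphi-R\tilde q)\cdot dW .
\]
Thus $R\tilde q=C\varphi-\psi$, and \eqref{bsde} follows from the definition of $H$. The formula for $u^\na=-w^\na$ follows from \eqref{loop}.

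Integrating \eqref{fond} over $[0,1]$ and using stationarity, we get $\En(p^\na)=\E[\la S^{-1}\tilde h,\tilde h\ra+\la R\tilde q,\tilde q\ra]$. This proves \eqref{costoottimo} and shows that $\psi\in\LL$.

By \eqref{bsde}, the process $\Phi_t^*\varphi_t-\int_0^t\Phi^*f\,ds$ is a local martingale. It is a martingale, because its supremum on bounded intervals is integrable. By \eqref{somma} we have $\E|\Phi_j^*\varphi_j|\to0$, and by \eqref{ISS} we have $\E\int_0^\infty|\Phi||f|\,dt<\infty$. Hence $\varphi$ is given by \eqref{phi}.
\end{proof}

We turn to the directions in which $\Sigma$ degenerates. Let $\N_t=\ker\Sigma_t$, and let $\pi$ be the orthogonal projection onto $\N_0$.

\begin{lemma}\label{lemmanucleo}
Assume Hypothesis \ref{ip2}. Then $m=\dim\N_0$ is almost surely constant. For every $t\ge0$, almost surely, $\Phi_t\N_0=\N_t$ and $\Theta_t\N_t=\{0\}$. If $\eta$ is $\F_0$-measurable, then $p=\Phi\pi\eta$ satisfies $\Sigma p=0$, $h=0$ and $w=0$.
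\end{lemma}

\begin{proof}
Let $p=\Phi\pi\eta$. By \eqref{fond}, $\la\Sigma_tp_t,p_t\ra+\int_0^te(p)\,ds$ is a nonnegative local martingale starting from zero. It vanishes identically, which proves the last assertion. In particular $\Phi_t\N_0\subset\N_t$, so $\dim\N_t\ge\dim\N_0$. The two dimensions have the same law, hence they are equal, and by ergodicity they are constant. Finally $w=\Theta p=0$ gives $\Theta_t\N_t=\{0\}$ for almost every $t$, and then for every $t$ by stationarity.
\end{proof}

\begin{theorem}\label{teoindice}
Assume Hypothesis \ref{ip2}. Then $md\le k$. If $md=k$, the set $\U^\na(f)$ consists of exactly one pair for every $f\in\LL$. If $md<k$, it is infinite for every $f\in\LL$.
\end{theorem}

\begin{proof}
For $q\in\N^d=\ker\widehat\Sigma$ we have $|D^*q|^2=\la Rq,q\ra\ge c|q|^2$. So $D^*\N^d$ is a subspace of $\R^k$ of dimension $md$. Since $\U^\na(f)$ is a translate of the vector space $\U^\na(0)$, it remains to decide when the latter is trivial.

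Suppose $md<k$. Choose an $\F_0$-measurable $v$ such that $v\notin D^*\N^d$ almost surely, and put
\[
\tilde q=R^{-1}Dv,\qquad\tilde h=-\Sigma^+\Theta^*v .
\]
After multiplying $v$ by a positive $\F_0$-measurable factor, we may assume that $v,\tilde q,\tilde h$ are bounded. By Lemma \ref{lemmanucleo}, $\Theta^*v\in\im\Sigma$. Hence $-\Sigma\tilde h-G^*R\tilde q=\Theta^*v-G^*Dv=Bv$. Let $p$ be given by Proposition \ref{proploop}. Formula \eqref{prodotto} shows that $(v-w,\Sigma p)\in\U^\na(0)$.

If this pair were zero, then $p\in\N$, so $\Theta p=0$ and $v=w=D^*\tilde q$. Then $R\tilde q=DD^*\tilde q$, that is $\tilde q\in\N^d$. This contradicts the choice of $v$.

Suppose now $md=k$, and let $(u,X)\in\U^\na(0)$. For $x\in\R^n$, Lemma \ref{lemmanucleo} and \eqref{dualita} show that $\la\Phi_t\pi x,X_t\ra$ is a martingale. By \eqref{somma} it tends to zero in $L^1$ along the integers, so
\begin{equation}\label{ortog}
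\la\Phi_t\pi x,X_t\ra=0,\qquad t\ge0,\ x\in\R^n .
\end{equation}
In particular $X_0\in\im\Sigma_0$. The martingale part of \eqref{ortog} vanishes too, which gives
\[
\la D^*q,u\ra=-\sum_i\la(G^i+(C^i)^*)q^i,X\ra\qquad\text{for all }q\in\N^d .
\]
Now $D^*:\N^d\to\R^k$ is bijective with bounded inverse. Therefore $u=\Xi X$, where $\Xi$ is a stationary matrix that does not depend on the pair and satisfies $|\Xi|\le K(1+|G|)$.

This computation applies to every solution of \eqref{stato} with $f=0$ that satisfies \eqref{ortog}. The pair \eqref{omogenea} with $\eta=\Sigma_0^+X_0$ is such a solution, and its state starts from $X_0$. By uniqueness for the linear equation with feedback $\Xi$, we get $X=\Sigma\Phi\Sigma_0^+X_0$. Thus $\int_0^\infty|X_t|^2dt<\infty$ almost surely. Since $X$ is stationary, the ergodic theorem gives $X=0$, and then $u=0$.
\end{proof}

In particular, \eqref{stato} can have exactly one stationary pair for every $f\in\LL$ only if $d$ divides $k$.

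\section{Ergodic control}

We finally prescribe an initial state $x\in\LL$, and we fix $f\in\LL$. Whether a finite cost can be achieved from $x$ now depends on the past, so we condition on $\F_0$. A control is admissible if it is predictable and $\Eo\int_0^T|u_t|^2dt<\infty$ almost surely for every $T$. For $\alpha>0$ let
\[
J_\alpha(x,u)=\Eo\int_0^\infty e^{-2\alpha t}[\la S_tX_t,X_t\ra+|u_t|^2]\,dt\in[0,+\infty],
\]
where $X$ solves \eqref{stato} with $X_0=x$. With $\varphi$ as in \eqref{phi}, we define
\[
\Omega_x=\{x\in\varphi_0+\im\Sigma_0\},\qquad\widehat u_t=u^\na_t-\Theta_t\Phi_t\Sigma_0^+(x-X^\na_0).
\]
The control $\widehat u$ is admissible by \eqref{stabilizzante}.

\begin{theorem}\label{teoerg}
Assume Hypothesis \ref{ip2}, and let $\gamma$ be as in Lemma \ref{lemmaLyap}.
\begin{enumerate}
\item[(a)] For $0<\alpha\le\gamma$ and every admissible $u$, we have $J_\alpha(x,u)=+\infty$ almost surely outside $\Omega_x$.
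\item[(b)] On $\Omega_x$ we have, in probability,
\[
\lim_{\alpha\to0}2\alpha\operatorname*{ess\,inf}_uJ_\alpha(x,u)=\lim_{\alpha\to0}2\alpha J_\alpha(x,\widehat u)=\overline J^\na .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
The pair $(v,y)=(u-u^\na,X-X^\na)$ solves \eqref{stato} with $f=0$. Since $X^\na_0-\varphi_0\in\im\Sigma_0$, we have $\Omega_x=\{\pi y_0=0\}$. We work on the events $\{J_\alpha(x,u)\le j\}\in\F_0$, $j\in\mathbb N$, where $e^{-\alpha t}(v,y)$ is square integrable in $(\omega,t)$.

(a) Let $p=\Phi\pi y_0$. By Lemma \ref{lemmanucleo} and \eqref{dualita}, $\Eo\la p_t,y_t\ra=|\pi y_0|^2$ for all $t$. By \eqref{ISS} and the Cauchy--Schwarz inequality, $\Eo\int_0^\infty|p_t||y_t|\,dt<\infty$. Hence $\pi y_0=0$ wherever the cost is finite.

(b) Apply \eqref{dualita} to $p^\na$ and $y$, and recall that $h^\na=SX^\na$ and $w^\na=-u^\na$. The function $t\mapsto e^{-2\alpha t}\Eo\la p^\na_t,y_t\ra$ and its derivative are integrable, so it tends to zero at infinity. Expanding the cost, we obtain on $\{J_\alpha(x,u)<\infty\}$
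\begin{align*}
J_\alpha(x,u)={}&J_\alpha(X^\na_0,u^\na)+2\la p^\na_0,y_0\ra\\
&+\Eo\int_0^\infty e^{-2\alpha t}\big[\la Sy,y\ra+|v|^2-4\alpha\la p^\na,y\ra\big]dt .
\end{align*}
For every $u$ the last term is at least $-r_\alpha$, where
\[
r_\alpha=\frac{4\alpha^2}\beta\,\Eo\int_0^\infty e^{-2\alpha t}|p^\na_t|^2dt,\qquad\E r_\alpha=\frac{2\alpha}\beta\|p^\na\|^2 .
\]
For $u=\widehat u$, on $\Omega_x$, the pair $(v,y)$ is \eqref{omogenea} with $\eta=\Sigma_0^+y_0$. By \eqref{stabilizzante} the cost is then finite, and the last term is at most $r_\alpha+K|\Sigma_0^+y_0|^2$. Finally, $2\alpha J_\alpha(X^\na_0,u^\na)\to\overline J^\na$ in $L^1$ by the mean ergodic theorem. Multiplying the two bounds by $2\alpha$ and letting $\alpha\to0$ proves (b).
\end{proof}

For $f=0$, part (a) together with \eqref{omogenea} and \eqref{stabilizzante} shows that a finite undiscounted conditional cost can be achieved exactly from the states in $\im\Sigma_0$. So the number $m$ in Theorem \ref{teoindice} is the codimension of the subspace of stabilizable states. For constant coefficients and $d=1$ this agrees with the description of that subspace in \cite[Theorem 4.1]{SYZ}.

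\end{document}
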